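\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\gen}{\overline{\mathrm{gen}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}

\title{Information-theoretic Bounds for Multi-view Learning:\\ A Short Proof and the Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-view learning observes each of $n$ objects through $m$ views. Wen, Gong, Dong, Yu and Zhang state generalization bounds of order $1/\sqrt{nm}$ for multi-view reconstruction and classification, with fixed and with learned encoders. This paper derives all four bounds from Hoeffding's inequality and a single union bound, in a few lines and with smaller constants. The original proof treats the views as independent, although the statements do not assume this. Under that implicit hypothesis, our proof gives the bounds for every $m$. With no hypothesis on the views, it gives them exactly as printed for $m\le16$ in reconstruction and $m\le16|\Y|$ in classification, where $\Y$ is the label space. The unrestricted statements cannot be proved: we show that they are false for every larger $m$. We also give a corrected bound, valid for all $m$, for views that are independent given the label.
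\end{abstract}

\section{Introduction}
An object is often recorded in several ways, for instance by several cameras or in several languages. Multi-view learning encodes these records into a part that they share and parts that belong to single views. A basic question is how well the training loss of such an encoder predicts its loss on new objects, and whether additional views make the prediction more reliable.

The main result of Wen et al.\ \cite{wen} answers this question with the four high-probability bounds listed in Table~\ref{tab}. Their proof takes ten lemmas. It builds typical sets of representations with McDiarmid's inequality, splits the generalization error into three terms, applies a multinomial concentration inequality, and converts cardinalities into information measures by chain rules. It is carried out once for reconstruction and again, class by class, for classification.

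This paper shows that these steps can all be omitted, and determines when the bounds are true. The contributions are as follows.
\begin{itemize}
\item We prove one inequality that implies all four bounds with their printed constants (Theorem~\ref{main}). It covers every $m$ under the hypothesis on the views that the original proof uses, and arbitrarily dependent views when $m\le16$ (reconstruction) or $m\le16|\Y|$ (classification). The complete proof, including that of Hoeffding's inequality, is in Appendices~\ref{appA} and~\ref{appB}.
\item We show that both thresholds are exact. For each larger $m$, each of the bounds fails for some distribution (Theorem~\ref{converse}).
\item For conditionally independent views, we identify the term of order $1/\sqrt n$ that the bounds are missing (Theorem~\ref{repair}).
\end{itemize}

\begin{table}[t]
\centering
\caption{The four bounds of \cite{wen} as instances of inequality \eqref{target}. Here $t=H_{1-\lambda}(\phi)+\frac1\lambda\log\frac1\delta$.}
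\label{tab}
\medskip
\renewcommand\arraystretch{1.4}
\resizebox{\textwidth}{!}{
\begin{tabular}{llcclc}
\toprule
\textbf{Task} & \textbf{Encoder} & \textbf{Theorem in \cite{wen}} & $\kappa$ & \textbf{Information measure} $\mathcal I_f$ & $\tau$\\
\midrule
Reconstruction & fixed & 4.1 & $1$ & $H(C)+\sum_jH(U^{(j)})$ & $\log\frac{2\kappa}{\delta}$\\
Reconstruction & learned & 4.4 & $1$ & $\sum_j\big(I(X^{(j)};C)+I(X^{(j)};U^{(j)})\big)$ & $t+\log\frac{4\kappa}{\delta}$\\
 & & & & $\quad+H(C|X)+\sum_jH(U^{(j)}|X^{(j)})$ & \\
Classification & fixed & 4.7 & $|\Y|$ & $\sum_jI(X^{(j)};C,U^{(j)}|Y)+H(Z|Y,X^{(1)})$ & $\log\frac{2\kappa}{\delta}$\\
Classification & learned & 4.11 & $|\Y|$ & $\sum_jI(X^{(j)};C,U^{(j)}|Y)+H(Z|Y,X^{(1)})$ & $t+\log\frac{4\kappa}{\delta}$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Related work}
\paragraph{Information Theory in Multi-view Learning.}
Common information \cite{gk} and the multi-view information bottleneck \cite{federici} motivate the quantities in Table~\ref{tab}. Wen et al.\ \cite{wen} connect these quantities to generalization. They also give leave-one-out, supersample and fast-rate variants, which are not treated here. All our statements about their work concern the arXiv text of January 2025; we have not compared it with the later journal version.

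\paragraph{Generalization Bounds from the Entropy of a Hypothesis.}
Concentration \cite{hoeffding} followed by a union bound over hypotheses is the classical Occam argument \cite{occam}. The typical-set method of \cite{wen}, including the restriction to likely hypotheses, comes from Kawaguchi et al.\ \cite{kawaguchi}; see also Dong et al.\ \cite{dong}. Suzuki and Wang \cite{suzuki} obtain a different kind of bound from the R\'enyi entropy of the data distribution.

Two earlier results are closest to our inequality \eqref{core}. The output-layer case of \cite[Theorem~2]{kawaguchi} is already a single-view bound with no representation term. Esposito, Gastpar and Issa \cite[Corollaries~1 and~2]{esposito} apply H\"older's inequality twice to obtain tail bounds in terms of Sibson's mutual information. Bounding that information by a R\'enyi entropy gives \eqref{core} for the output hypothesis, though not simultaneously over a set of hypotheses. We therefore do not claim that bounds of this type are new. Our argument needs no change of measure, and it pays for likely and unlikely hypotheses in one sum. It estimates that sum by $\min(a,b)\le a^{1-\lambda}b^\lambda$, a device familiar from the error bounds of Chernoff and Gallager \cite{chernoff,gallager}. The contribution is the reduction of the multi-view bounds to this computation, together with their exact range.

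\section{Preliminaries}
Logarithms are natural, and $H$ and $I$ denote Shannon entropy and mutual information.

\paragraph{Multi-view Learning.}
A sample consists of views $X=(X^{(1)},\dots,X^{(m)})$, each in $\mathbb R^d$, and a label $Y$ in a finite set $\Y$. The training set $S$ consists of $n$ i.i.d.\ samples. An encoder $f=(f^{(j)})_{j=1}^m$ produces common and unique features $(C,U^{(j)})=f^{(j)}(X^{(j)})$, and we write $Z=(C,U^{(1)},\dots,U^{(m)})$. Any noise that the encoder injects when it is evaluated is regarded as part of the sample.

The learning algorithm outputs an element $\phi$ of a set $\Phi$ of encoders, and $\phi$ may depend on $S$ in any way. With $p_f=\PP(\phi=f)$, its R\'enyi entropy is
\[
H_{1-\lambda}(\phi)=\frac1\lambda\log\sum_{f:\,p_f>0}p_f^{1-\lambda},\qquad \lambda\in(0,1].
\]
We call $\phi$ \emph{fixed} if it is not random, and \emph{learned} in general. These are the deterministic and stochastic cases of \cite{wen}.

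\paragraph{Generalization Error.}
A decoder $\psi$ and a nonnegative loss $\ell$ are given. The loss of $f$ on view $j$ is
\[
\ell_j(f)=\begin{cases}
\ell\big(\psi\circ f^{(j)}(X^{(j)}),X^{(j)}\big)&\text{for reconstruction},\\
\ell\big(\psi\circ f^{(j)}(X^{(j)}),Y\big)&\text{for classification}.
\end{cases}
\]
Put $\bar\ell(f)=\frac1m\sum_j\ell_j(f)$, and let $\bar\ell_i(f)$ be its value on the $i$-th training sample. The generalization error is
\[
\gen(f)=\E\,\bar\ell(f)-\frac1n\sum_{i=1}^n\bar\ell_i(f),
\]
and $\gen(\phi)$ is this function evaluated at $f=\phi$. Let $R_f<\infty$ be the supremum of $\bar\ell(f)$ over all samples, and let $R^s_f=\max_i\bar\ell_i(f)$.

\paragraph{The Bounds to Be Proved.}
Let $\delta\in(0,1)$ and $0<\gamma\le\sqrt{nm}$. With the explicit constants of \cite[Appendices D and E]{wen}, each of the four theorems asserts that, with probability at least $1-\delta$, the encoder $f=\phi$ satisfies
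\begin{equation}\label{target}
\gen(f)\le 2\sqrt{2\kappa}\,R_f\sqrt{\frac{J_f+\tau}{nm}}+\frac{K_f}{\sqrt{nm}},
\end{equation}
where $\kappa$, $\tau$ and $\mathcal I_f$ are given in Table~\ref{tab} and
\[
J_f=\mathcal I_f+c_f\sqrt{\frac{d\log(\sqrt{nm}/\gamma)}{2}},\qquad
K_f=\gamma R_f+R_f^s\,\frac{\sqrt{2\gamma\kappa\tau}}{(nm)^{1/4}}.
\]
Uniformity in $f$ is discussed in Remark~\ref{uniform}. To define the sensitivity $c_f\ge0$, write $X$ as a function of $Y$ and of i.i.d.\ nuisance variables, and let $p_Z$ be the mass function of $Z$. Then $c_f$ is the largest change in $\log p_Z(Z)$ caused by changing one nuisance variable, averaged over $Y$. It vanishes if $Z$ is a function of $Y$ or is uniform on its attainable values.

\paragraph{Presumption.}
As in \cite{wen}, $\Phi$ is finite and the representations are discrete. In particular $J_f,K_f\ge0$, which is all that our proof of \eqref{target} uses about these terms. We will refer to the following condition of \emph{independent views}:
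\begin{equation}\tag{IV}\label{IV}
\text{for each $f\in\Phi$, the losses $\ell_1(f),\dots,\ell_m(f)$ are independent and lie in $[0,R_f]$ almost surely.}
\end{equation}
The range requirement is automatic for i.i.d.\ view losses. The theorems of \cite{wen} do not state \eqref{IV}, but their proofs use both parts of it. Lemmas D.4 and E.3 there treat the $nm$ views as the trials of a multinomial distribution, and they bound each single-view loss by $R_f$. We assume \eqref{IV} only where we say so.

\section{Generalization Bounds for Multi-view Learning}
This section gives the upper bound, its converse, and an extension to conditionally independent views. The proofs are in the Appendix.

\subsection{Bounds for Multi-view Reconstruction and Classification}
One statement covers both tasks and both kinds of encoder.

\begin{theorem}\label{main}
Let $N=nm$ if \eqref{IV} holds, and $N=n$ otherwise. For $\delta\in(0,1)$ and $\lambda\in(0,1]$, put
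\[
t=H_{1-\lambda}(\phi)+\frac1\lambda\log\frac1\delta,\qquad \Phi_t=\{f\in\Phi:p_f\ge e^{-t}\}.
\]
With probability at least $1-\delta$, we have $\phi\in\Phi_t$ and
\begin{equation}\label{core}
\gen(f)\le R_f\sqrt{\frac{t}{2N}}\qquad\text{for all }f\in\Phi_t.
\end{equation}
Consequently, if \eqref{IV} holds or if $m\le16\kappa$, then each of the four bounds \eqref{target} holds with probability at least $1-\delta$, for $f=\phi$ and simultaneously for all $f\in\Phi_t$. (For a fixed encoder, take $\lambda=1$.)
\end{theorem}

\begin{remark}
Under \eqref{IV}, the right side of \eqref{core} is smaller than that of \eqref{target} by a factor of at least $4\sqrt\kappa$. It also contains no information measure of the representation. The reason is that the decoder in \cite{wen} is given, so only the choice of $\phi$ can overfit. If the decoder is trained as well, the same proof applies with $\phi$ denoting the encoder--decoder pair.
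\end{remark}

\begin{remark}\label{uniform}
The bounds for learned encoders in \cite{wen} carry the words ``for all $\phi\in\Phi$'', although $\phi$ is also the random variable in $H_{1-\lambda}(\phi)$. The union bound there runs over the typical set of \cite[Lemma D.6]{wen}, which is exactly $\Phi_t$. Theorem~\ref{main} thus retains the uniformity for which that proof argues. Uniformity over all of $\Phi$, regardless of the law of $\phi$, is false already for $m=1$ (Appendix~\ref{appUniform}).
\end{remark}

\subsection{The Exact Range in the Number of Views}
The condition $m\le16\kappa$ comes from a comparison of constants, but no other proof can improve on it.

\begin{theorem}\label{converse}
Let $|\Y|\ge2$ and $\lambda\in(0,1]$, and choose a row of Table~\ref{tab}. For every $m>16\kappa$, there are a learning problem of that type and parameters $n,\delta,\gamma$ such that $\phi$ violates \eqref{target} with probability greater than $\delta$. Hence each of the four bounds holds for all learning problems with $m$ views if and only if $m\le16\kappa$.
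\end{theorem}

\begin{remark}\label{small}
One instance can be checked by hand. Let $Y$ be a fair bit and let every view equal $Y$. Take $C=Y$, constant $U^{(j)}$, the decoder $\psi\equiv0$ and the zero-one loss. Set $n=1$, $m=144$, $\gamma=1$ and $\delta=1/4$. With probability $1/2$ the training label is $0$. In that case $\gen(\phi)=1/2$, whereas the first row of Table~\ref{tab} gives the bound $(\sqrt{8\log16}+1)/12<0.48$.

Larger constants do not restore the rate. Replacing this encoder by a constant one makes $J_f=0$ in all four rows and leaves the losses unchanged. The law of $\gen(\phi)$ does not depend on $m$, while any bound of order $\widetilde{\mathcal O}(1/\sqrt{nm})$ tends to zero as $m\to\infty$.
\end{remark}

\subsection{A Bound for Conditionally Independent Views}
In the generative model of \cite[Appendix D]{wen}, each view is a function of the label and of its own nuisance variables. The views are then independent given $Y$, which is the case $W=Y$ below.

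\begin{theorem}\label{repair}
Let $W$ be a random variable jointly distributed with $(X,Y)$. Suppose that, for each $f\in\Phi$, the view losses are independent given $W$ and lie in $[0,R_f]$, and that $\E[\bar\ell(f)\mid W]$ lies in an interval of length $D_f$. With $t$ and $\Phi_t$ as in Theorem~\ref{main}, with probability at least $1-\delta$ we have $\phi\in\Phi_t$ and
\[
\gen(f)\le\sqrt{\frac t2\Big(\frac{R_f^2}{nm}+\frac{D_f^2}{n}\Big)}\qquad\text{for all }f\in\Phi_t.
\]
\end{theorem}

\begin{remark}
In this setting, \eqref{target} holds as printed whenever $mD_f^2\le(16\kappa-1)R_f^2$ for all $f$. It holds for every $m$ once $D_f\sqrt{t/(2n)}$ is added to its right side. For $W=Y$, the quantity $D_f$ is the gap between the largest and smallest class-conditional risks. Additional views average out the noise within a sample, but they do not reduce the fluctuation of the class frequencies.
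\end{remark}

\section{Conclusion}
The reconstruction and classification bounds of \cite{wen} follow from one union bound, in which each encoder is charged the smaller of its probability of being selected and the Hoeffding bound on its probability of generalizing badly. This proves the bounds for any number of independent views, and for up to $16\kappa$ arbitrary views. Beyond that number they are false without an assumption on the views.

\begin{thebibliography}{99}
\bibitem{occam} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K.~Warmuth. Occam's razor. \emph{Information Processing Letters}, 24(6):377--380, 1987.
\bibitem{chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.
\bibitem{dong} Y.~Dong, T.~Gong, H.~Chen, S.~Yu and C.~Li. Rethinking information-theoretic generalization: Loss entropy induced PAC bounds. In \emph{ICLR}, 2024.
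\bibitem{esposito} A.~R.~Esposito, M.~Gastpar and I.~Issa. Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. \emph{IEEE Transactions on Information Theory}, 67(8), 2021. arXiv:1912.01439.
\bibitem{federici} M.~Federici, A.~Dutta, P.~Forr\'e, N.~Kushman and Z.~Akata. Learning robust representations via multi-view information bottleneck. In \emph{ICLR}, 2020.
\bibitem{gk} P.~G\'acs and J.~K\"orner. Common information is far less than mutual information. \emph{Problems of Control and Information Theory}, 2:149--162, 1973.
\bibitem{gallager} R.~G.~Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Transactions on Information Theory}, 11(1):3--18, 1965.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.
\bibitem{kawaguchi} K.~Kawaguchi, Z.~Deng, X.~Ji and J.~Huang. How does information bottleneck help deep learning? In \emph{ICML}, 2023. arXiv:2305.18887.
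\bibitem{suzuki} A.~Suzuki and J.~Wang. Overfitting has a limitation: a model-independent generalization gap bound based on R\'enyi entropy. arXiv:2506.00182, 2025.
\bibitem{wen} W.~Wen, T.~Gong, Y.~Dong, S.~Yu and W.~Zhang. Towards the generalization of multi-view learning: An information-theoretical analysis. arXiv:2501.16768, 2025.
\end{thebibliography}

\appendix

\section{Additional Lemma}\label{appA}
We include the textbook proof of Hoeffding's inequality \cite{hoeffding}, so that the upper bounds rest on no outside result. Call a random variable $G$ \emph{$v$-concentrated} if $\E e^{sG}\le e^{s^2v/8}$ for all $s>0$.

\begin{lemma}\label{hoeff}
\emph{(i)} If $V$ is the average of $N$ independent variables, each lying in an interval of length $r$, then $\E V-V$ is $(r^2/N)$-concentrated.
\emph{(ii)} If $G$ is $v$-concentrated, then $\PP(G>\sqrt{vt/2})\le e^{-t}$ for all $t>0$.
\end{lemma}

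\begin{proof}
(i) For $N=1$, the function $g(s)=\log\E e^{s(\E V-V)}$ satisfies $g(0)=g'(0)=0$. Its second derivative is the variance of $V$ under an exponentially tilted law, so it is at most $r^2/4$. Hence $g(s)\le s^2r^2/8$. For general $N$, multiply the $N$ bounds at $s/N$.

(ii) Markov's inequality gives $\PP(G>u)\le e^{-su+s^2v/8}$. If $v>0$, take $u=\sqrt{vt/2}$ and $s=4u/v$. If $v=0$, let $s\to\infty$ for each $u>0$.
\end{proof}

\section{Proof of Theorem \ref{main} [Reconstruction and Classification]}\label{appB}
\begin{proof}
For each $f\in\Phi$, the empirical risk is an average of $N$ independent variables in $[0,R_f]$: the $nm$ view losses under \eqref{IV}, and the $n$ sample losses otherwise. By Lemma~\ref{hoeff}, the event $B_f=\{\gen(f)>R_f\sqrt{t/(2N)}\}$ has probability at most $e^{-t}$.

The first assertion fails only if $B_f$ occurs for some $f$ with $p_f\ge e^{-t}$, or if $\phi=f$ for some $f$ with $p_f<e^{-t}$. The probability of this is at most
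\begin{equation}\label{union}
\sum_{f\in\Phi}\min(p_f,e^{-t})\;\le\; e^{-\lambda t}\sum_{f:\,p_f>0}p_f^{1-\lambda}\;=\;e^{\lambda(H_{1-\lambda}(\phi)-t)}\;=\;\delta .
\end{equation}

If \eqref{IV} holds or $m\le16\kappa$, then $1/(2N)\le8\kappa/(nm)$. Moreover $t\le\tau$ in every row of Table~\ref{tab}; for a fixed encoder, $\lambda=1$ gives $t=\log(1/\delta)$. Since $J_f,K_f\ge0$, inequality \eqref{core} implies \eqref{target}.
\end{proof}

\section{Proof of Theorem \ref{converse} [Exact Range]}
Fix $m>16\kappa$, and put $\rho=16\kappa/m<1$ and $\gamma=1$. Take $\Y=\{0,\dots,|\Y|-1\}$.

\subsection{A Lower Bound on the Failure Probability}
Both constructions below have encoders $\Phi=\{f_1,\dots,f_M\}$ with the following properties.
\begin{itemize}
\item On each sample, all $m$ view losses of $f_k$ equal one bit $b_k$, and $b_1,\dots,b_M$ are independent and fair.
\item $R_{f_k}=1$ and $J_{f_k}+\tau\le A$, where $A$ does not depend on $n$ or $k$.
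\item $\phi$ minimizes the empirical risk over $\Phi$.
\end{itemize}
All population risks equal $1/2$, so $\gen(\phi)=\max_k\gen(f_k)$. By the central limit theorem, $2\sqrt n\,\gen(\phi)$ converges in law to the maximum of $M$ independent standard normal variables. The right side of \eqref{target}, multiplied by $2\sqrt n$, is surely at most $a+O(n^{-1/4})$, where $a=2(\sqrt{8\kappa A}+1)/\sqrt m$. Let $q$ be the probability that a standard normal variable exceeds $a$. Then
\begin{equation}\label{lower}
\liminf_{n\to\infty}\PP\big(\phi\text{ violates \eqref{target}}\big)\ge1-(1-q)^M .
\end{equation}
As $A\to\infty$ we have $-\log q\sim a^2/2\sim\rho A$, that is, $q=e^{-(\rho+o(1))A}$. It suffices to make the right side of \eqref{lower} greater than $\delta$ and then take $n$ large.

\subsection{Completing the Proof of Theorem \ref{converse}}
\begin{proof}
\emph{Fixed encoders.} Let $M=d=1$ and $\PP(Y=0)=1/2$, and let every view equal $Y$. The encoder outputs $C=Y$ and constant $U^{(j)}$. The decoder is $\psi\equiv0$, and $\ell$ is the zero-one loss. In both tasks every view loss equals the fair bit $\mathbf 1\{Y\ne0\}$. Here $c_f=0$ and $J_f\le mH(Y)$, so we may take $A=\log(1/\delta)+O(1)$ as $\delta\to0$. The right side of \eqref{lower} is then $q=\delta^{\rho+o(1)}$, which exceeds $\delta$ for small $\delta$.

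\emph{Learned encoders.} Fix any $\delta\in(0,1)$. Let $T_0,\dots,T_M$ be independent fair bits, let $Y=T_0$, and let every view equal $(T_0,\dots,T_M)$. The encoder $f_k$ outputs $C=T_k$ and constant $U^{(j)}$. The decoder returns $C$, padded with zeros in the reconstruction task. The loss is the indicator that the first coordinates of its two arguments differ. Thus $b_k=\mathbf 1\{T_k\ne T_0\}$, and these bits are independent and fair.

Each representation is uniform on two values, also given $Y$, so $c_{f_k}=0$ and $J_{f_k}=m\log2$. Since $H_{1-\lambda}(\phi)\le\log M$, we may take $A=\log M+O(1)$ as $M\to\infty$. Then $Mq=M^{1-\rho+o(1)}\to\infty$, and the right side of \eqref{lower} tends to $1$.

The ``if'' direction of the last assertion is Theorem~\ref{main}.
\end{proof}

The first construction has views that are independent given $Y$, while the second does not. The first also applies to the two rows for learned encoders, with $A=(1+1/\lambda)\log(1/\delta)+O(1)$. Hence those two bounds fail even for conditionally independent views once $m>16\kappa(1+1/\lambda)$.

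\subsection{The Example for Remark \ref{uniform}}\label{appUniform}
Let $m=1$ and $Y=0$, and let $X$ be uniform on $2n$ points of $[0,1/4]$. Let $\Phi$ consist of the indicators of the $n$-element subsets of these points, with $C=f(X)$ and $U^{(1)}$ constant. Take the identity decoder and the absolute loss. Let $\phi$ be any fixed member of $\Phi$, so that $H_{1-\lambda}(\phi)=0$. Every $f\in\Phi$ has $R_f\le1$, $c_f=0$ and $J_f=\log2$, so the right side of \eqref{target} is $O(n^{-1/2})$ for fixed $\delta,\gamma,\lambda$. On the other hand, for every training set some $f\in\Phi$ vanishes on all training points. In either task its empirical risk is at most $1/4$ and its population risk is at least $3/8$. Thus $\max_{f\in\Phi}\gen(f)\ge1/8$ always.

\section{Proof of Theorem \ref{repair} [Conditionally Independent Views]}
\begin{proof}
Fix $f$, and write $\bar\ell=\bar\ell(f)$ and $\mu=\E[\bar\ell\mid W]$. Apply Lemma~\ref{hoeff}(i) first to the $m$ view losses given $W$, and then to $\mu$. For $s>0$ this gives
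\[
\E e^{s(\E\bar\ell-\bar\ell)}
=\E\Big[e^{s(\E\mu-\mu)}\,\E\big[e^{s(\mu-\bar\ell)}\mid W\big]\Big]
\le e^{s^2(D_f^2+R_f^2/m)/8}.
\]
The $n$ samples are independent, so $\gen(f)$ is $v_f$-concentrated with $v_f=(D_f^2+R_f^2/m)/n$. By Lemma~\ref{hoeff}(ii), the event $B_f=\{\gen(f)>\sqrt{v_ft/2}\}$ has probability at most $e^{-t}$. The union bound \eqref{union}, applied to these events, proves the theorem.
\end{proof}

\end{document}
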